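# A PROJECTION STATISTIC FOR TESTING EQUALITY IN DISTRIBUTION OF TWO FUNCTIONS OF INDEPENDENT FINITE-VALUED VARIABLES, WITH SHARP WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prevedello and Duffy asked how to test whether two linear models in independent discrete variables have the same distribution, when each variable is observed in a sample of its own size. Their convolution test is asymptotic, and its calibration depends on a covariance rank that varies with the unknown distributions. Here a test is constructed for any two given functions of $k$ independent variables, where the $i$th variable takes values in a known set of $r_i+1$ points and is observed $n_i\ge3$ times. Its level is guaranteed at all such sample sizes and at every point of the null hypothesis. It detects total variation distances of order
$$\Big(\sum_i \frac{r_i}{n_i^2}\Big)^{1/4}+\Big(\sum_i \frac{r_i^{2/3}\min(r_i,n_i)^{1/3}}{n_i^{4/3}}\Big)^{3/4},$$
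whatever the two functions are. This order, capped at one, is optimal in the worst case over linear models with integer coefficients. Optimality holds for all $(r_i,n_i)$ if the models may share variables, and for distinct variables when both models have the same list of ranges and sample sizes. Corresponding results are proved for the Hellinger distance. For $k$ binary variables at a fixed distance, order $k^{3/4}$ observations of each suffice, which can be too few to estimate either distribution. The statistic is explicit, but no efficient algorithm for computing it is claimed.

## 1. INTRODUCTION

Let $X_1,\dots,X_k$ be independent random variables, with $X_i$ taking values in $\{0,\dots,r_i\}$ and observed $n_i$ times. We study the null hypothesis
$$\mathbf H_0\colon\ a_0+\sum_{i=1}^k a_iX_i\ \sim\ b_0+\sum_{i=1}^k b_iX_i, \tag{1}$$
where $\sim$ denotes equality in distribution and the coefficients are known integers. If $a_ib_i=0$ for all $i\geq 1$, the two models have distinct observables. That is the problem of Prevedello and Duffy (2020), which came from asking whether immune cells add the effects of separate stimuli independently (Marchingo et al., 2016). Observations in that study were expensive and came in unequal numbers, so it matters how many are needed of each variable.

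Prevedello and Duffy estimate each side of (1) by a convolution of empirical probability mass vectors (PMVs), and apply the generalized Wald method of Moore (1977). The resulting $\chi^2$ limit is for fixed distributions and for sample sizes that grow in proportion. When there are no gaps in the supports, they show that its degrees of freedom are determined by the common roots of the probability generating functions. These roots are unknown, and their simulations show that the goodness-of-fit version of the test can lose its level when two roots are close.

The difficulty comes from the shape of the null hypothesis. For example, take $X_1+X_2\sim X_3+X_4$ with Bernoulli parameters $p_1,\dots,p_4$. The hypothesis says that $\{p_1,p_2\}=\{p_3,p_4\}$, so it consists of two planes, which cross where the roots coincide. In general it is the common zero set of possibly exponentially many polynomials of degree up to $k$. Wald statistics behave irregularly at singular points of such sets (Drton and Xiao, 2016), and Sturma, Drton and Leung (2022) use incomplete $U$-statistics to calibrate tests there. We ask for a finite-sample level together with the best possible order of power.

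The closest sharp results concern null hypotheses that are linear in the PMVs. Equality of two PMVs on $r$ points can be tested with order $r^{2/3}$ observations at a fixed distance (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). For two product distributions on $\{0,1\}^k$ the order is $k^{3/4}$ (Canonne et al., 2017), and Bhattacharyya et al. (2021) extend that upper bound to larger alphabets. These tests compare parameters coordinate by coordinate, which cannot be done for (1).

Our main result is that the shape of the null hypothesis costs nothing in the worst case. We consider, more generally,
$$\mathbf H_0\colon\ F(X_1,\dots,X_k)\sim G(X_1,\dots,X_k), \tag{2}$$
for arbitrary known functions $F$ and $G$ with values in a common set. We call the list $(r_i,n_i)_{i\le k}$ the *design*, and assume throughout that $r_i\ge1$ and $n_i\ge3$. Put
$$Q=\sum_{i=1}^k\frac{r_i}{n_i^2},\qquad c_i=\frac{r_i^2\min(r_i,n_i)}{n_i^4},\qquad R=\Big(\sum_{i=1}^k c_i^{1/3}\Big)^3, \tag{3}$$
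and
$$\varepsilon_{\rm TV}=Q^{1/4}+R^{1/4},\qquad \varepsilon_{\rm H}=Q^{1/4}+R^{1/8}. \tag{4}$$

For every $F$ and $G$, our test has a guaranteed level and detects total variation distances of order $\varepsilon_{\rm TV}$. With a different tuning it detects Hellinger distances of order $\varepsilon_{\rm H}$ (Theorem 2). For every design, each order, capped at one, is unimprovable for some pair of linear models. The pair can be chosen with distinct observables if the two sides have the same design (Theorem 3).

In Section 2 we define the statistic. It maps the parameter space into a Hilbert space and projects away the span of the whole null hypothesis. It is invariant under translations of the parameter space (Lemma 2), so it can be expanded around the true parameter even when that parameter cannot be estimated. In Section 3 we bound its fluctuations and its signal, obtain a test for an arbitrary null set (Theorem 1), and deduce the rates.

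Several ingredients are borrowed. The Hilbert space and its translation symmetry are those of Bargmann (1961). Projection onto the span of all states with a given property is a device of quantum property testing (see Montanaro and de Wolf, 2016). Weighting cells by a pilot sample is the flattening of Diakonikolas and Kane (2016). The lower bounds adapt constructions of Paninski (2008), Diakonikolas and Kane (2016) and Canonne et al. (2017) to unequal designs. The main contribution is the statistic and its upper bound, which holds uniformly over nonlinear null hypotheses.

Section 4 compares the rates with those of other procedures, and Section 5 discusses limitations. The proofs are collected in the Appendix.

## 2. PROJECTION STATISTIC

Let $\Delta^r$ be the closed simplex of PMVs on $\{0,\dots,r\}$, so that zero entries are allowed. The unknown parameter is
$$\theta=(x_1,\dots,x_k)\in\Theta=\Delta^{r_1}\times\dots\times\Delta^{r_k},\qquad x_{ia}=\mathbb P(X_i=a).$$
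All observations are independent. For a function $g$ on $\Omega=\prod_i\{0,\dots,r_i\}$ we write
$$E_\theta[g]=\sum_{u\in\Omega}g(u)\prod_{i=1}^k x_{iu_i},$$
and we reserve $\mathbb P$ and $\mathbb E$ for the randomness of the data.

If $z_F$ and $z_G$ are the PMVs of the two sides of (2) under $\theta$, then
$$d_{\rm TV}(\theta)=\frac12\sum_y|z_F(y)-z_G(y)|,\qquad d_{\rm H}(\theta)^2=\frac12\sum_y\Big(\sqrt{z_F(y)}-\sqrt{z_G(y)}\Big)^2.$$
We recall that $d_{\rm H}^2\le d_{\rm TV}\le\sqrt2\,d_{\rm H}$.

We first remove $F$ and $G$ from the problem. Given any set $V\subseteq\Theta$, call $g\colon\Omega\to[-1,1]$ a *witness* for $V$ if $E_v[g]=0$ for all $v\in V$.

**Lemma 1 (Reduction to witnesses).** *Let $V$ be the set of parameters that satisfy (2). For every $\theta\in\Theta$ there are witnesses $g_1,g_2$ for $V$ such that*
$$E_\theta[g_1]=d_{\rm TV}(\theta),\qquad E_\theta[g_2]\ge d_{\rm H}(\theta)^2,\qquad E_\theta[g_2^2]\le E_\theta[g_2].$$

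These witnesses depend on $\theta$, and the test does not try to find them. From now on $V$ is an arbitrary subset of $\Theta$ unless stated otherwise.

Divide the $i$th sample into three parts of size $m_i=\lfloor n_i/3\rfloor$. Their empirical PMVs give three independent estimators $\hat\theta^{(0)},\hat\theta^{(1)},\hat\theta^{(2)}\in\Theta$. We call $\hat\theta^{(0)}$ the *pilot*. Fix $\lambda_1,\dots,\lambda_k>0$ with $\Lambda=\sum_i\lambda_i\le1/4$. Define weights, and an inner product on real arrays $p=(p_{ia})$, by
$$\mu_{ia}=\hat x^{(0)}_{ia}+\frac{\lambda_i}{r_i+1},\qquad \langle p,p'\rangle=\sum_{i,a}\frac{p_{ia}\,p'_{ia}}{\mu_{ia}}.$$

Let $\mathcal H$ be the space of square-summable real sequences indexed by arrays $\kappa=(\kappa_{ia})$ of nonnegative integers. We write $(\cdot,\cdot)$ for its inner product and $\|\cdot\|$ for its norm. Define $\psi(p)\in\mathcal H$ by
$$\psi(p)_\kappa=\prod_{i,a}\frac{p_{ia}^{\kappa_{ia}}}{\sqrt{\kappa_{ia}!\,\mu_{ia}^{\kappa_{ia}}}},\qquad\text{so that}\qquad \big(\psi(p),\psi(p')\big)=e^{\langle p,p'\rangle}. \tag{5}$$
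Let $\Pi$ be the orthogonal projection onto $\{\psi(v)\colon v\in V\}^\perp$. The *projection statistic* is
$$T=\frac{\big(\psi(\hat\theta^{(1)}),\,\Pi\,\psi(\hat\theta^{(2)})\big)}{\big(\psi(\hat\theta^{(1)}),\,\psi(\hat\theta^{(2)})\big)}. \tag{6}$$

It can be written as a limit of finite matrix expressions. Take distinct points $v_1,v_2,\dots$ that are dense in $V$, and set $\mathbf K_N=(e^{\langle v_j,v_l\rangle})_{j,l\le N}$ and $\mathbf k_N(p)=(e^{\langle p,v_j\rangle})_{j\le N}$. Then
$$T=1-e^{-\langle\hat\theta^{(1)},\hat\theta^{(2)}\rangle}\lim_N\ \mathbf k_N(\hat\theta^{(1)})^{\top}\,\mathbf K_N^{-1}\,\mathbf k_N(\hat\theta^{(2)}).$$

The reason for taking a ratio in (6) is the following identity.

**Lemma 2 (Recentering at the true parameter).** *Fix $\theta\in\Theta$. Put $\xi=\hat\theta^{(1)}-\theta$ and $\xi'=\hat\theta^{(2)}-\theta$, and let $\Pi_\theta$ be the orthogonal projection onto $\{\psi(v-\theta)\colon v\in V\}^\perp$. Then*
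$$T=e^{-\langle\xi,\xi'\rangle}\big(\psi(\xi),\Pi_\theta\,\psi(\xi')\big).$$

In the absence of sampling errors $\xi$ and $\xi'$, the statistic would therefore equal
$$\beta=\|\Pi_\theta\,\psi(0)\|^2\in[0,1].$$
This quantity depends on the pilot, and it vanishes when $\theta\in V$.

For orientation, suppose that $V$ is convex and nonempty. Translate so that its affine hull is a linear subspace, and split $p=p^\parallel+p^\perp$ orthogonally along this subspace. By analyticity, $V$ and its affine hull give the same closed span in $\mathcal H$, and the projection of $\psi(p)$ onto that span is $\psi(p^\parallel)$. Hence
$$-\log(1-T)=\big\langle(\hat\theta^{(1)})^\perp,(\hat\theta^{(2)})^\perp\big\rangle,$$
which is a split-sample $\chi^2$ statistic. Definition (6) extends it to sets that have no useful linear approximation.

## 3. DETERMINING THE SEPARATION RATE

At the sample sizes of interest $\langle\xi,\xi\rangle$ may be very large, so the delta method is not available. However, the inner product $\langle\xi,\xi'\rangle$ of two independent errors is small, and this is enough to control $T$. Its size is bounded by the known quantity $\tau$ given by
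$$\tau^2=\sum_{i=1}^k\left(\frac{8(r_i+1)}{m_i^2}+\frac{(r_i+1)^2\min(r_i+1,m_i)}{\lambda_i^2\,m_i^4}\right). \tag{7}$$
We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation conditional on the pilot.

**Lemma 3 (Fluctuations for an arbitrary null set).** *For every $V\subseteq\Theta$ and $\theta\in\Theta$ there are random variables $Z,L,D$, an event $\mathcal E$, and a function $\sigma\geq0$ of the pilot with $\mathbb E\sigma^2\le\tau^2$, such that*
$$T=e^{-Z}(\beta+L+D)\quad\text{and}\quad|Z|\le\log2\qquad\text{on }\mathcal E,$$
*and*
$$\mathbb P_0(\mathcal E^c)\le35\sigma^2,\qquad\mathbb E_0L^2\le8\beta\sigma,\qquad\mathbb E_0D^2\le4\sigma^2.$$

The proof uses nothing about $\Pi_\theta$ except that it is an orthogonal projection. This is why ranks, roots and singularities play no part.

Next, any witness gives a lower bound on $\beta$, with no loss as $k$ grows.

**Lemma 4 (Signal from a witness).** *If $g$ is a witness for $V$ and $E_\theta[g]\ne0$, then*
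$$\mathbb E\Big[\frac1\beta\Big]\le\frac{E_\theta[g^2]+7\Lambda}{E_\theta[g]^2}.$$

For $\alpha\in(0,1)$, the *projection test* rejects the hypothesis $\theta\in V$ when
$$\min(T,1)>\frac{8\tau}{\sqrt\alpha}. \tag{8}$$

**Theorem 1 (Finite-sample level and power).** *Let $V$ be any subset of $\Theta$. For every $\theta\in V$, the test (8) rejects with probability at most $\alpha$. It rejects with probability at least $1-\alpha$ at every $\theta\in\Theta$ for which some witness $g$ for $V$ satisfies*
$$\frac{E_\theta[g]^2}{E_\theta[g^2]+7\Lambda}\ge\frac{2^{10}\,\tau}{\alpha^2}. \tag{9}$$

We now choose the tuning parameters as
$$\lambda_i=\Lambda\,(c_i/R)^{1/3}. \tag{10}$$

**Theorem 2 (Equality in distribution of arbitrary models).** *There is an absolute constant $C$ such that the following holds for every design, all functions $F$ and $G$, and every $\alpha\in(0,1)$. Let $V$ be the null hypothesis (2), and use (10). Then the projection test has level at most $\alpha$, and:*

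1. *if $\Lambda=1/4$, it has power at least $1-\alpha$ whenever $d_{\rm TV}(\theta)\ge C\varepsilon_{\rm TV}/\alpha$;*
2. *if $\Lambda=\min(1,R^{1/4})/4$, it has power at least $1-\alpha$ whenever $d_{\rm H}(\theta)\ge C\varepsilon_{\rm H}/\alpha$.*

For the converse, call a design *matched* if $k=2h$ and $(r_i,n_i)=(r_{h+i},n_{h+i})$ for all $i\le h$. Ranges and sample sizes may still vary arbitrarily within each half.

**Theorem 3 (Optimality over linear models).** *There is an absolute constant $c>0$ with the following property. For every design and each $*\in\{{\rm TV},{\rm H}\}$, there are integer coefficients for which no test of (1) has level at most $1/4$ and power at least $3/4$ at all $\theta$ with*
$$d_*(\theta)\ge c\min(1,\varepsilon_*).$$
*If the design is matched, the first model can be chosen to involve only $X_1,\dots,X_h$, and the second only $X_{h+1},\dots,X_{2h}$.*

Theorem 1 also applies to hypotheses that are not of the form (2).

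**Corollary 1 (Any number of moment restrictions).** *Let $\mathcal G$ be any family of functions from $\Omega$ to $[-1,1]$. The hypothesis that $E_\theta[g]=0$ for all $g\in\mathcal G$ has a test of level at most $\alpha$ whose power is at least $1-\alpha$ whenever*
$$\sup_{g\in\mathcal G}|E_\theta[g]|>C\varepsilon_{\rm TV}/\alpha.$$
*In particular, suppose that $X_1,\dots,X_k$ are independent copies of a single variable on $\{0,\dots,r\}$. Then, for $0<\varepsilon\le1$, a supremum greater than $\varepsilon$ is detected from a total of*
$$C_\alpha\big(k^{3/2}r^{1/2}\varepsilon^{-2}+k^2r^{2/3}\varepsilon^{-4/3}\big)$$
*observations of that variable, where $C_\alpha$ depends only on $\alpha$.*

Neither the cardinality nor the metric entropy of $\mathcal G$ enters these bounds.

## 4. POWER COMPARISON

The rates are easiest to compare with earlier work when all variables have the same range and sample size.

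**Corollary 2 (Sample sizes for equal designs).** *Let $r_i=r$ and $n_i=n$ for all $i$, and let $0<\varepsilon\le c$, with $c$ as in Theorem 3. Consider the smallest $n$ for which every hypothesis (2) can be tested against distance $\varepsilon$ with both error probabilities at most $1/4$. Up to absolute constant factors, it is*
$$\frac{\sqrt{kr}}{\varepsilon^2}+\min\left\{\frac{(kr)^{3/4}}{\varepsilon},\ \frac{k\,r^{2/3}}{\varepsilon^{4/3}}\right\}\quad\text{in total variation,}$$
$$\min\left\{\frac{(kr)^{3/4}}{\varepsilon^2},\ \frac{k\,r^{2/3}}{\varepsilon^{8/3}}\right\}\quad\text{in Hellinger distance.}$$
*The orders are the same if only linear models are considered and, for even $k$, if only linear models with distinct observables are considered.*

For fixed $k$, the first order reduces to $\sqrt r/\varepsilon^2+r^{2/3}/\varepsilon^{4/3}$, which Chan et al. (2014) found for the single hypothesis $X_1\sim X_2$. For $r=1$ it reduces to $\sqrt k/\varepsilon^2+k^{3/4}/\varepsilon$, which Canonne et al. (2017) found for the equality of two product distributions. So these familiar problems are, in order, the hardest of the form (2).

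The hard models for matched designs encode the equality of two product distributions. Corollary 2 therefore also gives the exact order for that problem over any alphabet. The upper bounds of Bhattacharyya et al. (2021) correspond to the first term of each minimum.

The test does not need accurate estimates of $z_F$ and $z_G$. With binary variables and $F=\sum_i2^iX_i$, estimating $z_F$ amounts to estimating a product distribution. At fixed accuracy this takes order $k$ observations of each variable, up to logarithmic factors (Canonne et al., 2017, Fact 2.1). The projection test needs order $k^{3/4}$, whatever the coefficients are.

Theorems 2 and 3 also measure the cost of cutting all samples down to the smallest one, as is done to apply Pearson's statistic to paired sums. For a large integer $N$, let each model contain one variable with $r+1$ values, observed $\lceil Nr^{2/3}\rceil$ times, and one binary variable, observed $N$ times. Then $\varepsilon_{\rm TV}$ has order $N^{-1/2}$ for every $r$. After truncation to $N$ observations per variable, $Q\ge1$ as soon as $r\ge N^2$. In the worst case, no test based on the truncated data then detects even a small fixed distance.

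Finally, Hölder's inequality gives $R\le Q\,(\sum_ir_i/n_i)^2$. When $\sum_ir_i/n_i$ is bounded, the total variation rate is thus simply $Q^{1/4}$. The second term of $\varepsilon_{\rm TV}$ matters only for smaller samples.

## 5. DISCUSSION

We have determined the worst-case separation rate for testing equality in distribution between two functions of independent finite-valued variables, for all ranges and all sample sizes $n_i\geq3$. The test involves no estimate of a rank, and its level holds at common roots and with gaps in the supports.

The split into three parts introduces an arbitrary choice, which can be removed. Reject when (8) holds for more than half of all the ways of reordering the $k$ samples. This test is symmetric in the observations of each variable and uses all of them. By Markov's inequality, its error probabilities are at most doubled.

Three limitations remain. First, optimality is in the worst case over coefficients, and a particular pair of models may be easier. Second, if the observables are required to be distinct and the design is far from matched, Theorem 2 still holds but need not be sharp. Already for $X_1\sim X_2$, extra observations on one side can make up for a shortage on the other (Bhattacharya and Valiant, 2015). We do not know the corresponding trade-off for general models.

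Third, the results concern sample size rather than computation. The constants are conservative, and we give no bound on the cost of evaluating (6). Some restriction on the models is natural for that question. A uniformly relabelled copy of a graph is a function of independent uniform variables, so a polynomial-time test for arbitrary circuits $F$ and $G$ would decide graph isomorphism in randomized polynomial time. We leave open whether the optimal rate can be attained efficiently for all linear models.

## APPENDIX

**Proof of Lemma 1.** For any function $\varphi$ with values in $[-1,1]$, the function $g=(\varphi\circ F-\varphi\circ G)/2$ is a witness for $V$, and
$$E_\theta[g]=\frac12\sum_y\varphi(y)\big(z_F(y)-z_G(y)\big),\qquad E_\theta[g^2]\le\frac12\sum_y\varphi(y)^2\big(z_F(y)+z_G(y)\big).$$
The choice $\varphi=\operatorname{sign}(z_F-z_G)$ gives $g_1$. For $g_2$, take $\varphi=(z_F-z_G)/(z_F+z_G)$, with $0/0=0$. Both right-hand sides then equal $\frac12\sum(z_F-z_G)^2/(z_F+z_G)$. This is at least $d_{\rm H}^2$, because $(\sqrt{z_F}+\sqrt{z_G})^2\ge z_F+z_G$. ∎

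**Proof of Lemma 2.** Put $\gamma(p)=\exp(\langle\theta,\theta\rangle/2-\langle p,\theta\rangle)>0$. By (5), for all $p,p'$,
$$\big(\gamma(p)\psi(p),\gamma(p')\psi(p')\big)=e^{\langle p-\theta,p'-\theta\rangle}=\big(\psi(p-\theta),\psi(p'-\theta)\big).$$
Hence $\gamma(p)\psi(p)\mapsto\psi(p-\theta)$ extends to a linear isometry between the closed spans of the two families. It maps the closed span of $\{\psi(v)\colon v\in V\}$ onto that of $\{\psi(v-\theta)\colon v\in V\}$, so it intertwines $\Pi$ and $\Pi_\theta$. The factors $\gamma$ cancel in the ratio (6). ∎

**Proof of Lemma 3.** Define
$$\sigma^2=\sum_{i,a}\frac{x_{ia}(x_{ia}+1/m_i)}{m_i^2\,\mu_{ia}^2},\qquad W(\xi)=\sum_{i,a}\frac{(x_{ia}+1/m_i)\,\xi_{ia}^2}{m_i\,\mu_{ia}^2},\qquad Z=\langle\xi,\xi'\rangle.$$
Since $\mathbb E_0\xi_{ia}^2\le x_{ia}/m_i$, we have $\mathbb E_0W(\xi)\le\sigma^2$.

*Step 1: the mean of $\sigma^2$.* Fix a cell $(i,a)$. Let $N$ be its pilot count, which is binomial with mean $s=m_ix_{ia}$. The cell contributes
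$$\frac1{m_i^2}\cdot\frac{s(s+1)}{\big(N+m_i\lambda_i/(r_i+1)\big)^2}$$
to $\sigma^2$, and we may assume $s>0$.

For $N\ge1$ we have $N^{-2}\le2/(N+1)$ and $N^{-2}\le6/((N+1)(N+2))$. Summing the binomial probabilities gives
$$\mathbb E\frac1{N+1}\le\frac1s,\qquad\mathbb E\frac1{(N+1)(N+2)}\le\frac1{s^2}.$$
The event $N\ge1$ therefore contributes at most $8/m_i^2$ to the mean.

The event $N=0$ has probability at most $e^{-s}$, and $s(s+1)e^{-s}\le\min(s,1)$. It thus contributes at most $(r_i+1)^2\min(s,1)/(\lambda_i^2m_i^4)$. The sum of $\min(s,1)$ over $a$ is at most $\min(m_i,r_i+1)$. Summing over all cells gives $\mathbb E\sigma^2\le\tau^2$.

*Step 2: the inner product of the two errors.* Condition on the pilot and on $\xi'$. Put $f_i(a)=\xi'_{ia}/(m_i\mu_{ia})$. If $X_{ij}$, $j\le m_i$, are the observations that form $\hat\theta^{(1)}$, then
$$Z=\sum_{i,j}\zeta_{ij},\qquad\zeta_{ij}=f_i(X_{ij})-\sum_ax_{ia}f_i(a).$$
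The $\zeta_{ij}$ are independent and centered. By the definition of $W$, their variances sum to at most $W(\xi')$, and $f_i(a)^2\le W(\xi')$ for all $i,a$. In particular $\mathbb E_0Z^2\le\sigma^2$.

If $W(\xi')\le1/16$, then $|2\zeta_{ij}|\le1$. The inequality $e^y\le1+y+3y^2/4$ for $|y|\le1$ gives $\mathbb E_0[e^{2Z}\mid\xi']\le e^{3W(\xi')}$. Jensen's inequality gives $\mathbb E_0[e^Z\mid\xi']\ge1$. Therefore
$$\mathbb E_0\big[(e^Z-1)^2\mid\xi'\big]\le e^{3W(\xi')}-1\le4W(\xi')\qquad\text{if }W(\xi')\le1/16. \tag{11}$$

Let $\mathcal E$ be the event that $W(\xi)\le1/16$, $W(\xi')\le1/16$ and $|Z|\le\log2$. By Markov's inequality,
$$\mathbb P_0(\mathcal E^c)\le16\sigma^2+16\sigma^2+\sigma^2/(\log2)^2\le35\sigma^2.$$

*Step 3: inserting the projection.* Define
$$U=\big(\psi(\xi)-\psi(0)\big)\mathbf 1_{\{W(\xi)\le1/16\}},$$
and define $U'$ in the same way from $\xi'$. Given the pilot, these vectors are independent and identically distributed, and they take finitely many values. Let $\Gamma=\mathbb E_0[U\otimes U]$, a positive semidefinite operator of finite rank.

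By (5), $(\psi(\xi)-\psi(0),\psi(\xi')-\psi(0))=e^Z-1$. Hence (11) bounds the Hilbert–Schmidt norm of $\Gamma$:
$$\|\Gamma\|_{\rm HS}^2=\mathbb E_0\big[(U,U')^2\big]\le4\,\mathbb E_0W(\xi')\le4\sigma^2.$$

Set $L=(\Pi_\theta\psi(0),U+U')$ and $D=(U,\Pi_\theta U')$. By Lemma 2, $T=e^{-Z}(\beta+L+D)$ on $\mathcal E$. The projection $\Pi_\theta$ is fixed once the pilot is given, so
$$\mathbb E_0D^2=\operatorname{tr}(\Pi_\theta\Gamma\Pi_\theta\Gamma)=\|\Pi_\theta\Gamma\Pi_\theta\|_{\rm HS}^2\le4\sigma^2,$$
and
$$\mathbb E_0L^2\le4\big(\Pi_\theta\psi(0),\Gamma\,\Pi_\theta\psi(0)\big)\le4\beta\|\Gamma\|_{\rm HS}\le8\beta\sigma.\qquad∎$$

**Proof of Lemma 4.** Let $E_i$ denote averaging of the $i$th coordinate with respect to $x_i$. The decomposition of Hoeffding (1948) is
$$g=\sum_{I\subseteq\{1,\dots,k\}}g_I,\qquad g_I=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\ g.$$
Each $g_I$ depends only on $u_I=(u_i)_{i\in I}$, and $E_ig_I=0$ for $i\in I$. Thus, for every $p\in\Theta$,
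$$E_p[g]=\sum_I\sum_{u_I}g_I(u_I)\prod_{i\in I}(p_{iu_i}-x_{iu_i}).$$

Define $f\in\mathcal H$ as follows. If $\kappa$ is the indicator of a set of cells $\{(i,u_i)\colon i\in I\}$, put $f_\kappa=g_I(u_I)\prod_{i\in I}\sqrt{\mu_{iu_i}}$. For all other $\kappa$, put $f_\kappa=0$. The last display then reads
$$\big(f,\psi(p-\theta)\big)=E_p[g]\qquad(p\in\Theta).$$
Since $g$ is a witness, $\Pi_\theta f=f$. Taking $p=\theta$ and applying the Cauchy–Schwarz inequality gives
$$E_\theta[g]^2=\big(f,\Pi_\theta\psi(0)\big)^2\le\beta\,\|f\|^2.$$
It remains to show that $\mathbb E\|f\|^2\le E_\theta[g^2]+7\Lambda$.

The weights are independent across $i$, so
$$\mathbb E\|f\|^2=\sum_I\sum_{u_I}g_I(u_I)^2\prod_{i\in I}\Big(x_{iu_i}+\frac{\lambda_i}{r_i+1}\Big)=g^\top(\mathbf A_1\otimes\dots\otimes\mathbf A_k)\,g.$$
Here $\mathbf A_i$ is the positive semidefinite matrix of the quadratic form
$$y^\top\mathbf A_iy=\bar y^2+\sum_a\Big(x_{ia}+\frac{\lambda_i}{r_i+1}\Big)(y_a-\bar y)^2,\qquad\bar y=\sum_ax_{ia}y_a.$$
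Indeed, when the tensor product is expanded, the term indexed by $I$ takes the second part of this form for $i\in I$ and the first part for $i\notin I$.

We have $\bar y^2+\sum_ax_{ia}(y_a-\bar y)^2=\sum_ax_{ia}y_a^2$ and $(y_a-\bar y)^2\le2y_a^2+2\sum_bx_{ib}y_b^2$. Therefore
$$y^\top\mathbf A_iy\le\sum_a\tilde x_{ia}y_a^2,\qquad\tilde x_{ia}=x_{ia}+2\lambda_ix_{ia}+\frac{2\lambda_i}{r_i+1}.$$
Tensor products preserve the order of positive semidefinite matrices, so
$$\mathbb E\|f\|^2\le\sum_{u\in\Omega}g(u)^2\prod_i\tilde x_{iu_i}.$$
The measure $\bigotimes_i\tilde x_i$ dominates $\bigotimes_ix_i$ and has total mass $\prod_i(1+4\lambda_i)$. As $|g|\le1$ and $\Lambda\le1/4$,
$$\mathbb E\|f\|^2\le E_\theta[g^2]+e^{4\Lambda}-1\le E_\theta[g^2]+7\Lambda.\qquad∎$$

**Proof of Theorem 1.** Put $t=8\tau/\sqrt\alpha$. If $t\ge1$ the test never rejects. In that case (9) cannot hold, because its left side is at most one. So assume $t<1$. By Lemma 3,
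$$\mathbb P(\mathcal E^c)\le35\tau^2\le35\alpha/64,\qquad\mathbb ED^2\le4\tau^2=\alpha t^2/16.$$

If $\theta\in V$, then $\beta=0$ and $L=0$, so $T\le2|D|$ on $\mathcal E$. The probability of rejection is at most
$$35\alpha/64+\mathbb P(|D|>t/2)\le35\alpha/64+\alpha/4<\alpha.$$

Now assume (9), and put $b=256\tau/\alpha\ge32t$. By Lemma 4 and Markov's inequality, $\mathbb P(\beta<b)\le\alpha/4$. By Lemma 3,
$$\mathbb P\big(\beta\ge b,\ |L|>\beta/2\big)\le\frac{32\,\mathbb E\sigma}{b}\le\frac\alpha8,\qquad\mathbb P(|D|>t)\le\frac\alpha{16}.$$
These three events and $\mathcal E^c$ have total probability at most $63\alpha/64$. Outside them $T\ge\frac12(b/2-t)>t$, and the test rejects. ∎

**Proof of Theorem 2.** The level follows from Theorem 1. With (10) we have $\sum_ic_i/\lambda_i^2=R/\Lambda^2$. Since $r_i+1\le2r_i$ and $n_i/5\le m_i\le n_i$, equation (7) gives $\tau^2\le400Q+5000R/\Lambda^2$, and so
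$$\tau\le20\,Q^{1/2}+71\,R^{1/2}/\Lambda.$$

For part 1, this gives $\tau\le284\,\varepsilon_{\rm TV}^2$. The witness $g_1$ of Lemma 1 makes the left side of (9) at least $d_{\rm TV}(\theta)^2/3$. Hence (9) holds if $C$ is large enough.

For part 2 we may assume $R\le1$, since otherwise no $\theta$ satisfies the separation condition. Then $\tau\le284\,\varepsilon_{\rm H}^2$ and $7\Lambda\le2\varepsilon_{\rm H}^2$. Put $\delta=E_\theta[g_2]$, so that $\delta\ge C^2\varepsilon_{\rm H}^2/\alpha^2$. For $C$ large, the left side of (9) is at least $\delta^2/(\delta+7\Lambda)\ge\delta/2$, and (9) holds. ∎

**Proof of Theorem 3.** Let $q=1+\max_ir_i$. The map $u\mapsto\sum_iq^iu_i$ is injective on vectors with entries in $\{0,\dots,q-1\}$, so it preserves both distances. It is therefore enough to compare two random vectors whose coordinates lie in this set and are integer affine functions of the $X_i$. For a matched design we always compare $(X_1,\dots,X_h)$ with $(X_{h+1},\dots,X_{2h})$.

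We treat the two terms of (4) separately and keep the construction that gives the larger bound. We use two standard facts. The error probabilities of a test between two laws sum to at least one minus their total variation distance. That distance is at most half the square root of their $\chi^2$ divergence.

*Step 1: the term $Q^{1/4}$.* For a general design, compare $(X_i)_i$ with $(r_i-X_i)_i$, let $i$ range over all indices, and put $Q_0=Q$. For a matched design, let $i$ range over $1,\dots,h$ and put $Q_0=Q/2$. Set
$$\ell_i=\lceil r_i/2\rceil,\qquad\eta=\tfrac12\min(1,Q_0^{1/4}),\qquad t_i=\Big(\frac{r_i}{n_i^2Q_0}\Big)^{1/2},\qquad\eta_i=\eta t_i,$$
so that $\sum_it_i^2=1$. Given signs $\epsilon_{ia}=\pm1$ for $0\le a<\ell_i$, define
$$x_{ia}=\frac{1+\eta_i\epsilon_{ia}}{2\ell_i},\qquad x_{i,r_i-a}=\frac{1-\eta_i\epsilon_{ia}}{2\ell_i}.$$
If $r_i$ is even, the middle value has probability zero. In the matched case $X_{h+i}$ has the PMV obtained by setting $\eta_i=0$. In both cases, setting every $\eta_i$ to zero gives a point of the null hypothesis.

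To bound the separation, put $s_i(a)=\epsilon_{ia}$ and $s_i(r_i-a)=-\epsilon_{ia}$, and let $S=\sum_it_is_i(X_i)$. The variables $s_i(X_i)$ are independent signs with means $\eta_i$. The mean of $e^{\sqrt{-1}\,S}$ is therefore
$$\prod_i\big(\cos t_i+\sqrt{-1}\,\eta_i\sin t_i\big).$$
Its modulus is at least $\prod_i\cos t_i\ge1-\sum_it_i^2/2=1/2$. Its argument is $\sum_i\arctan(\eta_i\tan t_i)$. This lies in $[\eta/2,2\eta]\subseteq[0,1]$, because $y\le\tan y\le2y$ and $y/2\le\arctan y\le y$ on $[0,1]$. So $\sin S$ has mean at least $\eta/8$.

The same function of the second vector has mean at most zero. Hence $d_{\rm TV}\ge\eta/16$ and $d_{\rm H}\ge\eta/(16\sqrt2)$ for every choice of signs.

Now take the signs independent and uniform, and let $\epsilon'$ be an independent copy. The $\chi^2$ divergence of the resulting law of the data from its law at the null point satisfies
$$1+\chi^2=\prod_i\mathbb E\Big(1+\frac{\eta_i^2}{\ell_i}\sum_a\epsilon_{ia}\epsilon'_{ia}\Big)^{n_i}\le\exp\Big(\sum_i\frac{n_i^2\eta_i^4}{2\ell_i}\Big)\le e^{\eta^4/Q_0}\le e^{1/16}.$$
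The two error probabilities of any test thus sum to more than $1/2$. This gives a lower bound of order $\min(1,Q^{1/4})$ for both distances. It proves the theorem when $Q\ge1$, so we assume $Q\le1$ from now on.

*Step 2: the term in $R$ for matched pairs.* Consider pairs $(X_i,Y_i)$, $i\le h$, where both members of the $i$th pair take values in $\{0,\dots,r_i\}$ and are observed $n_i$ times. Assume $\sum_{i\le h}n_i^{-2}\le1$, and put $R_0=(\sum_{i\le h}c_i^{1/3})^3$. Let
$$\Lambda=c_0\min(1,R_0^{1/4}),\qquad\lambda_i=\Lambda(c_i/R_0)^{1/3},\qquad\pi_i=\frac1{40}\min\Big(1,\frac{n_i}{r_i}\Big),$$
where $c_0\le1/4$ is a small absolute constant. We show that for any test of $(X_i)_i\sim(Y_i)_i$ against $d_{\rm H}^2\ge\Lambda/4$, the two maximal error probabilities sum to more than $1/2$.

We define a null prior and an alternative prior. In each, the PMVs of $X_i$ and $Y_i$ are proportional to random weights $(w_{ia})_a$ and $(w'_{ia})_a$, with $w_{i0}=w'_{i0}=1$. The cells $(i,a)$ with $a\ge1$ are generated independently:

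- With probability $\pi_i$ the cell is *heavy*, and $w_{ia}=w'_{ia}=1/n_i$ under both priors.
- Otherwise it is *light*. Under the null prior, $w_{ia}=w'_{ia}=\lambda_i/r_i$. Under the alternative prior, $(w_{ia},w'_{ia})$ is $(2\lambda_i/r_i,0)$ or $(0,2\lambda_i/r_i)$ with equal probability.

We first check the separation under the alternative prior. Let $\nu_i$ be the fraction of the cells $a\geq1$ of the $i$th pair that are heavy, and let $\omega_i$ be their total weight. Both have mean at most $1/40$. Each weight vector has total at most $\frac32(1+\omega_i)$. Keeping only the light cells gives
$$d_{\rm H}^2(X_i,Y_i)\ge\frac{2\lambda_i(1-\nu_i)}{3(1+\omega_i)}\ge\frac23\lambda_i(1-\nu_i-\omega_i).$$
By Markov's inequality, $\sum_i\lambda_i(\nu_i+\omega_i)\le\Lambda/2$ with probability at least $9/10$. The affinity $1-d_{\rm H}^2$ is multiplicative over independent coordinates. On this event the two vectors therefore satisfy
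$$d_{\rm H}^2\ge1-e^{-\Lambda/3}\ge\Lambda/4.$$

Next, replace the data by independent Poisson counts with means $8n_iw_{ia}$ and $8n_iw'_{ia}$. The total count of a variable is Poisson with mean at least $8n_i$. By the Chernoff bound, it is below $n_i$ with probability at most
$$e^{-8n_i}(8e)^{n_i}\le e^{-4n_i}\le\frac1{40n_i^2}.$$
So, whatever the weights, all $2h$ totals are large enough except with probability at most $1/20$. When they are, listing the counted values in random order and keeping the first $n_i$ reproduces the original experiment. Any test thus yields a test on the counts, with each error probability increased by at most $1/20$.

It remains to compare the laws of the counts under the two priors. Put $\rho_i=8n_i\lambda_i/r_i$. Then
$$\sum_i\frac{r_i\rho_i^4}{\pi_i}=40\cdot8^4\sum_i\frac{\lambda_i^4}{c_i}=40\cdot8^4\,\frac{\Lambda^4}{R_0}\le40\cdot8^4c_0^4. \tag{12}$$
For small $c_0$ this is at most one, so every $\rho_i\le1$.

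In a cell $(i,a)$ with $a\ge1$, the probabilities of the pair of counts $(j,l)$ under the two priors differ by
$$(1-\pi_i)\,e^{-2\rho_i}\,\frac{\rho_i^{j+l}}{j!\,l!}\left(\frac{2^j\mathbf 1_{\{l=0\}}+2^l\mathbf 1_{\{j=0\}}}2-1\right).$$
This vanishes when $j+l\le1$. Otherwise its absolute value is at most $\rho_i^2\,2^{j+l}/(j!\,l!)$. Because of the heavy component, the probability under the null prior is at least $\pi_ie^{-16}8^{j+l}/(j!\,l!)$. The $\chi^2$ divergence for the cell is therefore at most
$$\frac{e^{16}\rho_i^4}{\pi_i}\sum_{j,l\ge0}\frac{2^{-j-l}}{j!\,l!}=\frac{e^{17}\rho_i^4}{\pi_i}.$$

The cells are independent under both priors, and the cells with $a=0$ have the same law under both. By (12), the full divergence satisfies $1+\chi^2\le\exp(40\cdot8^4e^{17}c_0^4)$. Choose $c_0$ so that the total variation distance between the two laws of the counts is at most $1/10$. The maximal error probabilities of the original test then sum to at least
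$$1-\frac1{10}-\frac1{10}-\frac2{20}>\frac12,$$
as claimed.

Since $d_{\rm TV}\ge d_{\rm H}^2$, we obtain lower bounds of order $\min(1,R_0^{1/4})$ in total variation and $\min(1,R_0^{1/8})$ in Hellinger distance. For a matched design $R_0=R/8$, so that case is proved.

*Step 3: the term in $R$ for a general design.* We simulate the design from matched pairs.

If $r_i\ge3$, put $r'_i=\lfloor(r_i-1)/2\rfloor\ge r_i/4$. Take a pair $(X'_i,Y'_i)$ on $\{0,\dots,r'_i\}$ with $n_i$ observations of each. Let $X_i$ equal $X'_i$ or $r_i-Y'_i$ according to a fair coin. These two options have disjoint ranges, so the Hellinger affinity between $X_i$ and $r_i-X_i$ equals that between $X'_i$ and $Y'_i$. This pair contributes at least $c_i^{1/3}/4$ to $R_0^{1/3}$.

List the variables with $r_i\le2$ in increasing order of sample size, and group them into consecutive couples. If one is left over, set it to zero. Each couple is simulated by a matched pair on $\{0,1\}$ whose sample size $n'$ is the larger of its two sample sizes. This pair contributes $(n')^{-4/3}$ to $R_0^{1/3}$.

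Compare $(X_i)_i$ with the vector obtained by reflecting every variable with $r_i\ge3$ and exchanging the two members of every couple. The Hellinger distance between these vectors is exactly that of the matched problem, and the matched problem has $\sum (n')^{-2}\le Q\le1$. Step 2 therefore applies, provided there is at least one pair.

Each listed variable has $c_i^{1/3}\le2n_i^{-4/3}$. For the first in the list, this is at most $2Q^{2/3}$. For those in positions $2j$ and $2j+1$, it is at most twice the contribution of the $j$th couple. Hence
$$R^{1/3}\le4R_0^{1/3}+2Q^{2/3}.$$
If $R\le64Q^2$, then both $\varepsilon_{\rm TV}$ and $\varepsilon_{\rm H}$ have order $Q^{1/4}$, and Step 1 suffices. Otherwise $R_0^{1/3}\ge R^{1/3}/8$, and Steps 1 and 2 together complete the proof. ∎

**Proof of Corollary 1.** Every $g\in\mathcal G$ is a witness for the null set. The proof of part 1 of Theorem 2 applies with $g$ in place of $g_1$.

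For the second statement, divide the $n$ observations into $k$ samples of size $\lfloor n/k\rfloor$. This size is at least $3$ and at least $n/(2k)$ when $C_\alpha\ge3$. Then $Q\le4k^3r/n^2$ and $R\le8k^6r^2/n^3$, so $C\varepsilon_{\rm TV}/\alpha\le\varepsilon$ for $C_\alpha$ large enough. ∎

**Proof of Corollary 2.** For an equal design,
$$Q=\frac{kr}{n^2},\qquad R=\min\Big\{\frac{k^3r^3}{n^4},\frac{k^3r^2}{n^3}\Big\}.$$
By Theorems 2 and 3, it is necessary and sufficient, up to absolute constants, that $Q\le\varepsilon^4$ and $R\le\varepsilon^4$ for total variation. For the Hellinger distance the conditions are $Q\le\varepsilon^4$ and $R\le\varepsilon^8$. Solving for $n$ gives the stated orders. In the Hellinger case, the term $\sqrt{kr}/\varepsilon^2$ is dominated by both terms of the minimum. ∎
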